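# A sharp threshold for pooling many auxiliary sequences in sparse two-sample inference

Claude

*Autonomous unpublished manuscript*

**Summary.** Covariate-assisted multiple testing gains power by imitating an oracle that knows the joint distribution of the primary and auxiliary statistics. We determine how many signals this requires when auxiliary sequences are numerous and signals are rare. The model has $m$ independent features, Gaussian noise with known variances and $s=m^{1-\beta}$ expected non-null features. There are $K$ auxiliary sequences, whose mean vector has an arbitrary distribution on a ball of radius $R$. Non-null effects are bounded away from zero, and the two-sample statistics have means of size at most $\log m$. For $1/7\le\beta<1$ and $K/\log m\to\infty$, the threshold on the scale of powers of $m$ is $s\approx K\exp(3R^2/4)$. Above it, one procedure with finite-sample false discovery rate control matches the oracle's expected number of true discoveries up to $o(s)$. Below it, every level $\alpha$ procedure has power at most $\alpha+o(1)$ under some distribution for which the oracle's power tends to 1. The exponent $3R^2/4$ is $3/2$ times the Shannon capacity of the auxiliary data, although the capacity exponent suffices for dense signals. For $\beta<1/7$ we give bounds that differ by at most $3\beta$ in the power of $m$. The main tool is a dimension-free bound on the information in a draw from a misspecified posterior. The procedure is not computationally efficient.

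*Keywords:* Empirical Bayes; False discovery rate; Multiple testing with covariates; Shannon capacity; Sparsity

## 1. Introduction

A comparison of two conditions is often part of a larger experiment. In a time course study, each gene is also measured at many other times, and in a multitissue study it is measured in many other tissues. These measurements may show which genes are likely to differ between the two conditions. To use them, the analyst must learn which patterns accompany a real difference, and real differences are usually rare.

Cai *et al.* (2019) showed that such information can be recovered from within the data. Their covariate-assisted ranking and screening (CARS) procedure pairs each standardized difference with an independent weighted sum. It estimates the joint density of the pair and thresholds the estimated posterior null probability. For a fixed mixture model, and under conditions on the estimators, it attains the power of the oracle that knows the model.

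That work left two related questions. The authors asked how to pool many auxiliary sequences, for which kernel density estimation breaks down (their Section 6, items (e) and (f)). In the published discussion, Roquain asked for guarantees that hold uniformly when the proportion of signals vanishes. We treat the two questions together, without assuming any structure for the distribution of the auxiliary means beyond a bound on their norm.

Information theory suggests an answer. If a feature has $K$ auxiliary measurements with unit noise variance and a mean vector of norm at most $R$, then they carry at most $R^2/2$ nats about that vector. Every mixture of such distributions can be approximated by one with about $\exp(R^2/2)$ components (Wyner, 1975; Han and Verdú, 1993). We might therefore expect $K\exp(R^2/2)$ signals to be enough.

This expectation is wrong at every polynomial level of sparsity. When the nulls greatly outnumber the signals, the false discoveries come from the few nulls that resemble signals by chance. These atypical nulls can have a more complicated distribution than either population as a whole. We show that the extra complexity has a ceiling, which does not depend on how rare the signals are, and that the ceiling is reached. In the Gaussian model of Section 2, with $s\le m^{6/7}$ a fixed power of $m$ and $K/\log m\to\infty$, the number of signals required is

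$$K\exp(3R^2/4),$$

up to a factor $m^{o(1)}$.

Two lines of work are closely related. The first develops covariate-assisted procedures with false discovery rate (FDR) control (Lei and Fithian, 2018; Ignatiadis and Huber, 2021; Cao *et al.*, 2022; Marandon *et al.*, 2024; Zhao and Sun, 2025). The power guarantees that we know of concern a fixed model, assume consistent estimation or compare with a prescribed class of rules. The second studies estimation of Gaussian mixture densities (Saha and Guntuboyina, 2020; Ashtiani *et al.*, 2020; Diakonikolas and Kane, 2024). It bounds the error over the whole distribution, whereas testing depends on events of probability $s/m$.

Section 2 describes the model. Section 3 constructs the procedure. Section 4 gives the matching lower bound and discusses earlier work, and Section 5 lists open issues. The proofs are in Appendix A.

## 2. Two-sample testing with many auxiliary sequences

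### 2.1. The model

For feature $i$, let $(T_{1i},T_{2i})$ be the standardized difference and weighted sum in equation (2.3) of Cai *et al.* (2019). Given their means, these are independent normal variables with unit variance. The mean $\Delta_i$ of $T_{1i}$ is zero exactly when the two conditions agree. Let $S_i\in\mathbb R^K$ contain the standardized sample means of the same feature under $K\ge1$ further conditions. With $X_i=(T_{1i},T_{2i},S_i)$, we assume that, independently for $i=1,\dots,m$,

$$\vartheta_i=(\Delta_i,\mu_i,\nu_i)\sim G,\qquad X_i\mid\vartheta_i\sim N(\vartheta_i,I_{K+2}). \tag{2.1}$$

The distribution $G$ is unknown and may change with $m$. We test the hypotheses $H_{i,0}:\Delta_i=0$.

Write $L=\log m$, and fix $\alpha\in(0,1)$ and $\Delta_0>0$. Let $\mathcal G(s,R)$ be the class of all $G$ with $mG(\Delta\ne0)=s$ under which, almost surely,

$$\|\nu\|\le R,\qquad |\mu|\le L,\qquad \Delta=0\ \text{ or }\ \Delta_0\le|\Delta|\le L .$$

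The dependence between $\Delta$, $\mu$ and the co-ordinates of $\nu$ is arbitrary.

*Remark 1.* The bound $\Delta_0$ prevents the oracle from being credited with effects that are too small to be told from zero. None of the restrictions in $\mathcal G(s,R)$ is needed for the FDR control of our procedure.

### 2.2. Problem formulation

The FDR is the expected proportion of true nulls among the rejections, with $0/0=0$ (Benjamini and Hochberg, 1995). We write ETP for the expected number of true positives.

Let $f_0$ and $f_1$ be the densities of $X_i$ given $\Delta_i=0$ and given $\Delta_i\ne0$. For a test $\chi:\mathbb R^{K+2}\to[0,1]$ put

$$\mathrm{TP}(\chi)=s\int\chi f_1,\qquad \mathrm{FP}(\chi)=(m-s)\int\chi f_0 .$$

The benchmark is

$$\mathrm{ETP}_{\rm OR}=\sup\{\mathrm{TP}(\chi):(1-\alpha)\mathrm{FP}(\chi)\le\alpha\,\mathrm{TP}(\chi)\}. \tag{2.2}$$

This is the power of the oracle in theorem 3 of Cai *et al.* (2019), which thresholds $P(\Delta_i=0\mid X_i)$ at marginal FDR $\alpha$.

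We call the oracle *attainable* if some sequence of procedures has FDR at most $\alpha$ throughout $\mathcal G(s,R)$ and satisfies $\mathrm{ETP}\ge \mathrm{ETP}_{\rm OR}-o(s)$ uniformly over that class.

## 3. Approximating and attaining the oracle

We first bound the information in a posterior draw. We then show that a short list of rejection regions contains a nearly optimal region for every $G$. The procedure selects from this list by using confidence bounds. Throughout, $Z$ denotes a standard normal vector.

### 3.1. The information in a posterior draw

To describe a null feature that resembles a signal, take the data of a signal and draw a mean from the posterior under the *null* prior. This prior is misspecified for the data, so the capacity bound $R^2/2$ does not apply. The following bound replaces it.

**Proposition 1.** Let $R\ge1$. Let $j$ range over a finite set, with weights $a_j>0$ and vectors $\nu_j\in\mathbb R^K$ such that $\|\nu_j\|\le R$. Put

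$$p(j\mid z)=\frac{a_j\exp\langle\nu_j,z\rangle}{\sum_l a_l\exp\langle\nu_l,z\rangle}.$$

There is a probability vector $\pi$ with the following property. For every $\nu$ with $\|\nu\|\le R$, if $S=\nu+Z$ and $J\sim p(\cdot\mid S)$, then

$$E\left[\log\frac{p(J\mid S)}{\pi(J)}-\frac34R^2\right]_+\le 20R^{3/2}.$$

The bound does not involve the dimension, the weights or the number of support points.

### 3.2. A short list of rejection regions

Let $g_\vartheta$ be the $N(\vartheta,I_{K+2})$ density. Put

$$\Theta=\{(\Delta,\mu,\nu):|\Delta|\le L,\ |\mu|\le L,\ \|\nu\|\le R\},\qquad \Theta_0=\Theta\cap\{\Delta=0\}.$$

Consider $f=\int g_\vartheta\,dG_1$ and $F=\int g_\vartheta\,d\Gamma$. Here $G_1$ is a probability measure on $\Theta$, and $\Gamma$ is a measure on $\Theta_0$ of mass at most $\Lambda$. The mass of $\Gamma$ represents the imbalance between nulls and signals. The regret of a rejection region $A$ is

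$$\mathrm{Reg}(A)=\int_{A^c}f+\int_AF-\int\min(f,F).$$

Define

$$\delta=L^{-1/8},\qquad H(R,\Lambda)=\min\left\{\frac34R^2,\ \Big(\frac R{\sqrt2}+\sqrt{\log\Lambda}\Big)^2\right\}. \tag{3.1}$$

**Theorem 1.** There are absolute constants $C$ and $m_*$ such that the following holds for $m\ge m_*$, $1\le R^2\le3L$ and $1\le\Lambda\le m^2$. There is a finite family $\mathcal A(R,\Lambda)$ of regions with

$$\log|\mathcal A(R,\Lambda)|\le K\exp\{H(R,\Lambda)+2\delta L\}$$

which contains, for every pair $(G_1,\Gamma)$, a region with $\mathrm{Reg}(A)\le C\delta$.

The null error is magnified by as much as $\Lambda$. Even so, $H(R,\Lambda)$ stops growing with $\Lambda$ once it reaches $3R^2/4$.

### 3.3. The data-driven procedure

A *rule* $d=(A_1,\dots,A_m)$ rejects $H_{i,0}$ when $X_i\in A_i$. Let $D(d)$ be its number of rejections and $V(d)$ its number of false rejections. Let $p_i(d)$ be the probability that $(T,T_{2i},S_i)\in A_i$ when $T\sim N(0,1)$ and the auxiliary statistics are held fixed.

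We estimate $V(d)$ with a Fourier kernel of the type used by Jin and Cai (2007) and Jin (2008). For $\tau>0$ let

$$\psi(t)=\frac1\tau\int_{-\tau}^{\tau}\Big(1-\frac{|v|}\tau\Big)e^{v^2/2}\cos(vt)\,dv .$$

Then $|\psi|\le B_\tau=e^{\tau^2/2}$. For $T\sim N(\Delta,1)$,

$$E\psi(T)=\left\{\frac{\sin(\tau\Delta/2)}{\tau\Delta/2}\right\}^2, \tag{3.2}$$

which equals 1 at $\Delta=0$ and is never negative.

Fix $\eta\in(0,1)$, a finite collection $\mathcal D$ of rules and weights $\omega(d)$ with $\sum_{d\in\mathcal D}e^{-\omega(d)}\le\eta$. Put

$$\hat V(d)=\sum_{i=1}^m\{\psi(T_{1i})+\eta\}\,p_i(d)+\frac{4B_\tau^2\,\omega(d)}\eta .$$

> **Procedure 1.** Among the rules in $\mathcal D$ with $\hat V(d)\le(\alpha+\sqrt\eta)D(d)$, select one that maximizes $D(d)-\hat V(d)$. Report its rejections with probability $\alpha/(\alpha+\sqrt\eta+\eta)$. Otherwise, or if no rule qualifies, reject nothing.

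For large $m$ we use the following *standard choices*. Take $\eta=\delta$ and $\tau^2=1/\delta$. For integers $1\le k\le3L$ and $0\le l\le2L$ let $\mathcal A_{kl}=\mathcal A(\sqrt k,e^l)\cup\{\emptyset\}$. Include in $\mathcal D$ every rule that applies one member of $\mathcal A_{kl}$ to the first $j$ features and another to the rest, for $0\le j\le m$. Give it weight $\omega(d)=2\log|\mathcal A_{kl}|+3L$. These choices depend only on $m$ and $K$.

**Theorem 2** (validity and power).

(a) For every $m$, $K$, $G$ and every choice of $(\tau,\eta,\mathcal D,\omega)$ as above, procedure 1 has FDR at most $\alpha$. It is enough that the $T_{1i}$ are independent $N(\Delta_i,1)$ variables given all the means and all the auxiliary statistics.

(b) Use the standard choices. Suppose that $R\ge1$ and

$$s\ge K\exp\{H(R,m/s)+3L^{7/8}\}. \tag{3.3}$$

Then, for all sufficiently large $m$ and every $G\in\mathcal G(s,R)$,

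$$\mathrm{ETP}\ge\mathrm{ETP}_{\rm OR}-CsL^{-1/16}.$$

The constant $C$ and the required size of $m$ depend only on $\alpha$ and $\Delta_0$.

*Remark 2.* The final randomization discards the rejections with probability tending to 0. It allows comparison with the oracle at level exactly $\alpha$, even when many posterior null probabilities are close to $\alpha$.

## 4. The threshold and connections with existing work

### 4.1. An impossibility theorem

Fix $0<\beta<1$, $r>0$ and $\kappa\ge0$, and let

$$s=m^{1-\beta},\qquad R^2=2rL,\qquad K=m^{\kappa+o(1)},\qquad K/L\to\infty. \tag{4.1}$$

The Shannon capacity of the auxiliary data under the bound $R$ is then $\{1+o(1)\}R^2/2=\{r+o(1)\}L$. Define

$$y(r,\beta)=\begin{cases}3r/2,&\beta\ge r/4,\\ r+2\sqrt{r\beta}-2\beta,&\beta<r/4.\end{cases}$$

**Theorem 3.** Assume calibration (4.1) and $\kappa+y(r,\beta)>1-\beta$. For any sequence of procedures with FDR at most $\alpha$ throughout $\mathcal G(s,R)$, there are $G_m\in\mathcal G(s,R)$ under which

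$$\mathrm{ETP}_{\rm OR}=\{1-o(1)\}s,\qquad \mathrm{ETP}\le\{\alpha+o(1)\}s .$$

Power $\alpha$ can be had without data, by rejecting everything with probability $\alpha$. Under $G_m$ the procedure therefore does no better than guessing, although the oracle finds nearly every signal.

**Corollary 1.** Assume calibration (4.1).

(a) The oracle is attainable if $\kappa+\min\{3r/2,(\sqrt r+\sqrt\beta)^2\}<1-\beta$. It is unattainable if $\kappa+y(r,\beta)>1-\beta$. The two left-hand sides differ by at most $3\beta$.

(b) If $\beta\ge1/7$, the oracle is attainable when $\kappa+3r/2<1-\beta$ and unattainable when $\kappa+3r/2>1-\beta$.

*Proof.* Part (a) restates theorems 2 and 3. For part (b) we need to consider only $r>4\beta$. In that case $y(r,\beta)>6\beta\ge1-\beta$, so theorem 3 applies. ∎

For example, let $K=m^{o(1)}$. Theorem 2 shows that $R^2\le(2-\epsilon)\log s$ is enough when $s=m^{1-o(1)}$. For $\beta\ge1/7$ the boundary is instead $R^2=\frac43\log s$.

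*Remark 3.* Since $y(r,\beta)>r$ for every $\beta>0$, the condition $\kappa+r<1-\beta$ does not guarantee attainability. Under this condition, step 2 of Appendix A.3 shows that $f_0$ and $f_1$ both lie within $o(1)$, in total variation, of a fixed list whose logarithmic size is $o(s)$. Thus the two densities can be simple while the optimal test is too complex to learn.

### 4.2. Where the constant comes from

We describe the construction informally for $K=m^{o(1)}$ and $\beta>r/4$. Most features have all their means equal to zero, and $T_{2i}$ separates them from the rest. This is the nested sparsity that motivated CARS.

A signal has auxiliary mean $(u,0)$, where $\|u\|\approx R$ and $u$ belongs to a list of about $\exp(3R^2/8)$ vectors. An active null has auxiliary mean close to $(u/2,\xi)$, where $\|\xi\|^2\approx3R^2/4$ and $\xi$ belongs to a second list of the same size. Each pair $(u,\xi)$ also has a small unknown perturbation, and the oracle uses it to recognize the null.

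An active null looks like a signal with probability about $\exp(-R^2/8)$, so $s\exp(R^2/8)$ of them are enough to conceal the signals. A null reveals its own $u$ with about the same probability. The analyst thus has about $s$ informative observations with which to learn $\exp(3R^2/4)$ perturbations. Proposition 1 shows that no other arrangement is substantially harder. Conversely, its constant $3/4$ cannot be lowered, because the proof of theorem 2 would then contradict theorem 3.

### 4.3. Connections with existing work

Nonparametric maximum likelihood estimates a Gaussian mixture density at a nearly parametric rate in fixed dimension (Saha and Guntuboyina, 2020; Soloff *et al.*, 2021). The bounds contain a power of $\log m$ that grows with the dimension. Jia *et al.* (2023) characterized the optimal rates in fixed dimension by local entropy. In high dimension, Ashtiani *et al.* (2020) found the sample complexity of finite mixtures up to logarithmic factors. Diakonikolas and Kane (2024) gave a polynomial time estimator for $k$ spherical components in a ball of radius $O(\sqrt{\log k})$. Remark 3 indicates why such results do not determine our threshold.

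Without covariates, sharp results for sparse testing include Castillo and Roquain (2020) and Abraham *et al.* (2024). Roquain and Verzelen (2022) found when an oracle that knows the null distribution of the primary statistic can be imitated. In our problem that distribution is known, and the difficulty lies in the covariates of the nulls. Our benchmark is the marginal FDR oracle. Nie and Wu (2023) studied the further gains that randomization can give an oracle under an FDR constraint.

Several ingredients are borrowed. Lemma 1 below is a form of the soft covering lemma (Wyner, 1975; Han and Verdú, 1993; Cuff, 2013). The iteration in Appendix A.3 is an energy increment argument in the style of Frieze and Kannan (1999). Selection of a region by uniform bounds on its false discoveries appears in Scott *et al.* (2009). The lower bound uses Shannon's random coding method. We have not found proposition 1, the bound $3R^2/4$ in theorem 1 or theorem 3 in the literature.

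## 5. Discussion

For rare signals, the cost of pooling is governed by the nulls that imitate signals. In the Gaussian model this cost can be calculated without any structural assumption on the prior. Several issues remain open.

(a) *What is the boundary for $\beta<1/7$?* Both bounds in corollary 1 equal $\kappa+r+2\sqrt{r\beta}+O(\beta)$ as $\beta\to0$. We have not closed the gap in general.

(b) *Can the threshold be reached efficiently?* The family in theorem 1 comes from a finite but enormous search. Procedure 1 establishes what is statistically possible and is not a practical algorithm.

(c) *What happens when $K=O(\log m)$?* Theorem 2 still applies, but theorem 3 does not, and a smaller exponent may suffice.

(d) *What replaces $3/4$ for other noise distributions?* Proposition 1 relies on Gaussian functional inequalities. Count data, unknown variances and dependent features need further work.

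## Appendix A: Proofs of the main results

### A.1. Preliminaries

We write $\gamma$ for the standard normal law or density in the relevant dimension, and KL for Kullback–Leibler divergence. We use three standard facts.

(F1) For a probability measure $\lambda$ and a function $g$, $\log\int e^g d\gamma\ge\int g\,d\lambda-\mathrm{KL}(\lambda\|\gamma)$. Taking $g$ linear shows that the mean $b$ of $\lambda$ satisfies $\|b\|^2\le2\,\mathrm{KL}(\lambda\|\gamma)$.

(F2) If $Y\sim\lambda$ is independent of $Z$ and $0\le\rho\le1$, then the law of $\rho Y+\sqrt{1-\rho^2}Z$ has divergence from $\gamma$ at most $\rho^2\mathrm{KL}(\lambda\|\gamma)$. This is entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry *et al.*, 2014, chapter 5).

(F3) If $Y$ has density $e^{-U}$ with $\nabla^2U\succeq I$, and $g$ is smooth and $a$-Lipschitz, then $\mathrm{var}\,g(Y)\le a^2$ (Brascamp and Lieb, 1976).

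**Lemma 1.** Let $P=\sum_ja_jq_j$ be a finite sum, with $a_j\ge0$ and probability densities $q_j$. Let $n_j$ be independent Poisson variables with means $Na_j$, and put $\tilde P=N^{-1}\sum_jn_jq_j$. For any function $\varrho\ge0$ and any $B>0$,

$$E\|\tilde P-P\|_1\le2\sum_ja_j\int_{\{q_j>B\varrho\}}q_j+\sqrt{B/N}\int\sqrt{\varrho P}.$$

*Proof.* Split each $q_j$ according to whether $q_j>B\varrho$. The large parts contribute at most the first term, by the triangle inequality. At each point the small parts contribute a centred variable with variance at most $B\varrho P/N$. ∎

### A.2. Proof of proposition 1

Let $\Psi(z)=\log\sum_ja_j\exp\langle\nu_j,z\rangle$ and $\bar\Psi(z)=E\Psi(z+Z)$. Both functions are convex and $R$-Lipschitz. By (F3),

$$E|\Psi(z+Z)-\bar\Psi(z)|\le R\quad\text{for every }z. \tag{A.1}$$

*Step 1: the reference distribution.* On the ball of radius $R$, $\lceil\bar\Psi\rceil$ takes at most $2R^2+2$ values $n$. For each of them let $c_n$ be the point of smallest norm in the closed convex set

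$$C_n=\{z:\|z\|\le R,\ \bar\Psi(z)\le n\}.$$

Put $\pi_n(j)=E\,p(j\mid c_n+Z)$, and let $\pi$ be the average of the $\pi_n$. Then $\log\{\pi_n(j)/\pi(j)\}\le\log(2R^2+2)\le2R$.

Fix $\nu$, and write $n=\lceil\bar\Psi(\nu)\rceil$, $c=c_n$ and $v=\nu-c$. Since $\nu\in C_n$, minimality of $c$ gives $\langle c,v\rangle\ge0$. Hence $\|v\|\le R$. Convexity gives

$$\bar\Psi(c+v/2)\le n\le\bar\Psi(\nu)+1. \tag{A.2}$$

Let $e$ be a unit vector with $v=\|v\|e$.

Write $E_j$ for expectation given $J=j$, and $p_j=P(J=j)$. Given $J=j$, the law of $Z$ has density $p(j\mid\nu+z)/p_j$ with respect to $\gamma$. Let $b_j$ be its mean and $I_j$ its divergence from $\gamma$. Note that $\sum_jp_j|\langle e,b_j\rangle|\le E|\langle e,Z\rangle|\le1$.

*Step 2: halving the displacement.* Apply (F1) with $g(z)=\log p(j\mid c+z)$, and with $\lambda$ the law of $v/2+Z$ given $J=j$. This law has divergence $I_j+\langle v,b_j\rangle/2+\|v\|^2/8$ from $\gamma$. Also

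$$g(v/2+Z)=\log p(j\mid S)-\tfrac12\langle\nu_j,v\rangle+\Psi(\nu+Z)-\Psi(c+v/2+Z).$$

Therefore

$$E_j\log\frac{p(j\mid S)}{\pi_n(j)}\le I_j+\frac{\|v\|^2}8+\frac{\langle\nu_j,v\rangle}2+\epsilon_j, \tag{A.3}$$

where

$$\epsilon_j=\tfrac12|\langle v,b_j\rangle|+E_j\{\Psi(c+v/2+Z)-\Psi(\nu+Z)\}_+ .$$

By inequalities (A.1) and (A.2), $\sum_jp_j\epsilon_j\le R/2+2R+1\le4R$.

*Step 3: refreshing the noise.* Let $1-\rho=1/(2\sqrt R)$ and $Z_\rho=\rho Z+\sqrt{1-\rho^2}Z'$, where $Z'\sim\gamma$ is independent of $(Z,J)$. By definition $I_j=E_j\log p(j\mid\nu+Z)-\log p_j$. By (F1) and (F2),

$$\log p_j\ge E_j\log p(j\mid\nu+Z_\rho)-\rho^2I_j .$$

Combining the two gives

$$(1-\rho^2)I_j\le(1-\rho)\langle\nu_j,b_j\rangle+\epsilon_j',\qquad \epsilon_j'=E_j|\Psi(\nu+Z_\rho)-\Psi(\nu+Z)| .$$

Unconditionally both $Z$ and $Z_\rho$ have law $\gamma$, so $\sum_jp_j\epsilon'_j\le2R$ by inequality (A.1).

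Let $\nu_j^\perp$ be the component of $\nu_j$ orthogonal to $e$. Since $\|b_j\|^2\le2I_j$,

$$\langle\nu_j,b_j\rangle\le\tfrac12\|\nu_j^\perp\|^2+I_j+R|\langle e,b_j\rangle| .$$

Dividing the previous inequality by $1-\rho$ now gives

$$\rho I_j\le\tfrac12\|\nu_j^\perp\|^2+R|\langle e,b_j\rangle|+2\sqrt R\,\epsilon_j'.$$

As $1/\rho\le1+R^{-1/2}\le2$, we obtain

$$I_j\le\tfrac12\|\nu_j^\perp\|^2+\epsilon_j'',\qquad \epsilon''_j\ge0,\qquad\sum_jp_j\epsilon_j''\le11R^{3/2}. \tag{A.4}$$

*Step 4: conclusion.* We have $\langle\nu_j,v\rangle/2\le\langle\nu_j,e\rangle^2/2+\|v\|^2/8$. Inequalities (A.3) and (A.4) therefore yield

$$E_j\log\frac{p(j\mid S)}{\pi_n(j)}\le\frac{\|\nu_j\|^2}2+\frac{\|v\|^2}4+\epsilon_j+\epsilon_j''\le\frac34R^2+\epsilon_j+\epsilon_j''.$$

The function $z\mapsto\log p(j\mid\nu+z)$ is concave and $2R$-Lipschitz. Thus (F3) applies to the conditional law of $Z$ and gives

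$$E_j|\log p(j\mid S)-E_j\log p(j\mid S)|\le2R.$$

After averaging over $j$ and replacing $\pi_n$ by $\pi$, the errors total at most $4R+11R^{3/2}+2R+2R\le20R^{3/2}$. ∎

### A.3. Proof of theorem 1

Here $m$ is large and $C$ denotes absolute constants. Write $H=H(R,\Lambda)\ge R^2/2$ and

$$B=L^3\exp(H+\delta L),\qquad N=B/\delta^2 .$$

Points of $\mathbb R^{K+2}$ are written $x=(t_1,t_2,z)$. Let $U$ be the uniform density on $[-2L,2L]$.

*Step 1: discretization.* Changing $f$ or $F$ by $\epsilon$ in $L^1$ changes every regret by at most $2\epsilon$. Also $\|g_\vartheta-g_{\vartheta'}\|_1\le\|\vartheta-\vartheta'\|$.

Choose an $m^{-3}$-net $\Theta'$ of $\Theta$ that contains an $m^{-3}$-net of $\Theta_0$, with $\log|\Theta'|\le CKL$. Index its points by $j$ and write $g_j$ for the corresponding densities. At a cost of $C/m$ in regret, we may assume that $G_1$ and $\Gamma$ are supported on $\Theta'$. We may also assume that the weights $\Gamma_j$ are multiples of $1/(m|\Theta'|)$. The set $\mathcal M$ of such measures $\Gamma$ is finite, with $\log|\mathcal M|\le e^{CKL}$.

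*Step 2: a list of signal densities.* Take $\varrho(x)=U(t_1)U(t_2)\gamma(z)$. Under $g_j$, with probability at least $1-C\delta$, we have $|t_1|,|t_2|\le2L$ and $\langle\nu_j,z-\nu_j\rangle\le\delta L$. On this event

$$g_j/\varrho\le3L^2\exp(R^2/2+\delta L)\le B.$$

Lemma 1 gives a combination $N^{-1}\sum n_jg_j$ within $C\delta$ of $f$ in $L^1$. Necessarily $\sum n_j\le2N$. After normalization it is a probability mixture, still within $C\delta$ of $f$. The list of all such mixtures has logarithmic size at most $CKLN$. This step remains valid with $R^2/2$ in place of $H$.

It is now enough to treat one density $f$ from this list.

*Step 3: one message about the null measure.* Let $\Gamma$ be random, with any distribution on $\mathcal M$. Put

$$\bar\Gamma=E\Gamma,\qquad \bar F=EF,\qquad h=\frac f{f+\bar F},\qquad c_j=\int hg_j,\qquad q_j=\frac{hg_j}{c_j}.$$

Given $\Gamma$, draw a *message* $(n_j)$ of independent Poisson counts with means $N\Gamma_jc_j$, and set $\tilde P=N^{-1}\sum_jn_jq_j$. We claim that

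$$E\sum_jn_j\le N,\qquad E\|\tilde P-hF\|_1\le C\delta. \tag{A.5}$$

The first bound holds because $h\bar F\le f$. For the second we may assume that $\bar\Gamma\ne0$, and discard the $j$ with $\bar\Gamma_j=0$. Let $p(j\mid x)=\bar\Gamma_jg_j(x)/\bar F(x)$. Let $Q$ be the subprobability measure on pairs $(j,x)$ with density

$$\bar\Gamma_j\,h(x)g_j(x)\le f(x)\,p(j\mid x). \tag{A.6}$$

Its marginal masses are $Q_j=\bar\Gamma_jc_j$. Apply lemma 1 given $\Gamma$ and then average over $\Gamma$. By Jensen's inequality and the Cauchy–Schwarz inequality, it suffices to find a non-random $\varrho$ with

$$\int\varrho\le1,\qquad Q\{q_j(x)>B\varrho(x)\}\le C\delta. \tag{A.7}$$

By inequality (A.6), $Q\{|t_2|>2L\}\le\delta$, so we consider only $|t_2|\le2L$.

Suppose first that $H=3R^2/4$. Take $\varrho=h\bar F$. The event in expression (A.7) is then $\{p(j\mid x)>BQ_j\}$. The function $p(j\mid x)$ does not depend on $t_1$, because $\bar\Gamma$ is supported on $\Theta_0$.

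Divide $[-2L,2L]$ into at most $5L^2$ intervals $I$ of length at most $1/L$. Let $p_I(j\mid z)$ be the value of $p(j\mid x)$ when $t_2$ is the left end point of $I$. Since $|\mu_j|\le L$, we have $p(j\mid x)\le e^2p_I(j\mid z)$ for $t_2\in I$. Proposition 1 gives a vector $\pi^I$ for each $p_I$. Let $\pi$ be their average.

Under each component of $f$, the variables $t_2$ and $z$ are independent, and $z$ is normal with mean in the ball of radius $R$. Inequality (A.6), proposition 1 and Markov's inequality give

$$Q\{|t_2|\le2L,\ p(j\mid x)>5e^2L^2e^{H+\delta L}\pi_j\}\le\frac{20e^2R^{3/2}}{\delta L}\le C\delta .$$

Moreover $Q\{Q_j<\delta\pi_j\}\le\delta$. Since $B\delta\ge5e^2L^2e^{H+\delta L}$, this proves condition (A.7).

Suppose next that $H=(R/\sqrt2+\sqrt{\log\Lambda})^2$. Take $\varrho(x)=\gamma(t_1)U(t_2)\gamma(z)$. We have $Q\{c_j<\delta/\Lambda\}\le\delta$. As $h\le1$, a normal tail bound gives

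$$Q\{\langle\nu_j,z-\nu_j\rangle>R\sqrt{2\log\Lambda}+\delta L\}\le\exp\{-(\delta L)^2/(2R^2)\}\le\delta .$$

Outside these events,

$$q_j/\varrho\le2L(\Lambda/\delta)\exp(R^2/2+R\sqrt{2\log\Lambda}+\delta L)\le B.$$

Thus condition (A.7), and hence claim (A.5), holds in both cases.

*Step 4: repeated messages.* Start from any distribution of $\Gamma$ on $\mathcal M$. Generate $k_0=\lceil L/\delta^2\rceil$ messages in turn. For each, apply step 3 to the conditional distribution of $\Gamma$ given the earlier messages. Let $F_k$ be the conditional mean of $F$ given the first $k$ messages, and put

$$\Phi_k=E\int f\log(1+F_k/f).$$

By Jensen's inequality, $0\le\Phi_k\le\log(1+\Lambda)\le3L$. Hence $\Phi_k-\Phi_{k+1}\le3\delta^2$ for some $k<k_0$. For this $k$ define

$$W=\frac{f+F}{f+F_k},\qquad W'=\frac{f+F_{k+1}}{f+F_k}.$$

Then $W'$ is the conditional mean of $W$ given $k+1$ messages, and $EW'(x)=1$ for every $x$. The difference $\Phi_k-\Phi_{k+1}=-E\int f\log W'$ is therefore a Kullback–Leibler divergence. Pinsker's inequality gives $E\int f|W'-1|\le3\delta$.

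With $h=f/(f+F_k)$ we have $fW=hf+hF$. By claim (A.5), there is a function $\tilde W$ of $x$ and the first $k+1$ messages with $E\int f|W-\tilde W|\le C\delta$. The conditional Jensen inequality gives the same bound for $W'-\tilde W$. Consequently

$$E\int f|W-1|\le C\delta .$$

Now let $A=\{f>F_k\}$, which depends only on the messages. On $A$,

$$(F-f)_+\le(F-F_k)_+\le2f(W-1)_+ .$$

On $A^c$,

$$(f-F)_+=\{2f-W(f+F_k)\}_+\le2f(1-W)_+ .$$

Since $\mathrm{Reg}(A)=\int_A(F-f)_++\int_{A^c}(f-F)_+$, we conclude that $E\,\mathrm{Reg}(A)\le C\delta$.

*Step 5: removing the distribution on $\Gamma$.* By Markov's inequality, with probability at least $1/2$ the regret is at most $C\delta$ and the messages contain at most $4k_0N$ counts in total. There are at most $(k_0|\Theta'|+1)^{4k_0N}$ such sequences of messages.

Thus, for every distribution on $\mathcal M$, some family of logarithmic size at most $CKLk_0N$ contains a region of regret at most $C\delta$ for a set of measures $\Gamma$ with probability at least $1/2$. Apply this statement repeatedly, each time to the uniform distribution on the measures that have not yet been served. After at most $1+\log_2|\mathcal M|\le e^{CKL}$ repetitions none remains.

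Take the union of these families, and then the union over the list in step 2. Its logarithmic size is at most $CKLk_0N\le K\exp(H+2\delta L)$. ∎

### A.4. Proof of theorem 2

#### A.4.1. Proof of part (a)

Condition on all the means and all the auxiliary statistics. Fix a rule $d$, write $p_i=p_i(d)$ and put

$$Y_i=\mathbb I(\Delta_i=0,\ X_i\in A_i)-\psi(T_{1i})p_i .$$

These variables are independent. By equation (3.2), $EY_i\le0$. Also $|Y_i|\le2B_\tau$ and $EY_i^2\le4B_\tau^2p_i$.

With $\lambda=\eta/(4B_\tau^2)$, the inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives $Ee^{\lambda Y_i}\le e^{\lambda\eta p_i}$. By Markov's inequality, $P\{V(d)>\hat V(d)\}\le e^{-\omega(d)}$. Hence, with probability at least $1-\eta$,

$$V(d)\le\hat V(d)\quad\text{for all }d\in\mathcal D. \tag{A.8}$$

On this event the selected rule has false discovery proportion at most $\alpha+\sqrt\eta$. Its FDR is therefore at most $\alpha+\sqrt\eta+\eta$, and the final randomization reduces this bound to $\alpha$. ∎

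#### A.4.2. Proof of part (b)

Constants may now depend on $\alpha$ and $\Delta_0$. Condition (3.3) implies that $R^2\le2L$ and $s\ge e^{3\delta L}$. Take $k=\lceil R^2\rceil$ and $l=\lceil\log\{m/(s\delta)\}\rceil$. Then

$$H(\sqrt k,e^l)\le H(R,m/s)+C\sqrt{L\log L}.$$

By theorem 1 and condition (3.3), every rule built from $\mathcal A_{kl}$ satisfies $4B_\tau^2\omega(d)/\eta\le\delta s$.

Let $\chi$ be any test that is feasible in problem (2.2), and write $\mathrm{TP}^*$ and $\mathrm{FP}^*$ for its expected counts. For every $p\in[0,1]$ there is an $A\in\mathcal A_{kl}$ with

$$p\{\mathrm{TP}(A)-\mathrm{TP}^*\}+(1-p)\{\mathrm{FP}^*-\mathrm{FP}(A)\}\ge-C\delta s .$$

For $p<\delta$ take $A=\emptyset$. Otherwise apply theorem 1 with $f=f_1$ and $F=(1-p)(m-s)f_0/(ps)$, whose mass is at most $e^l$.

By the minimax theorem, some convex combination of the points $(\mathrm{FP}(A),\mathrm{TP}(A))$ makes both terms in braces at least $-C\delta s$. Moving upwards to the boundary of this planar convex hull, we may take a combination of two points. Applying the two regions to the corresponding fractions of the features changes each expected count by at most 1, through rounding. We obtain a rule $d^\circ\in\mathcal D$ whose expected counts satisfy

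$$\mathrm{TP}^\circ\ge\mathrm{TP}^*-C\delta s,\qquad \mathrm{FP}^\circ\le\mathrm{FP}^*+C\delta s\le Cs .$$

For this rule $E\sum p_i\le\mathrm{FP}^\circ+s$. By equation (3.2),

$$E\sum_i\psi(T_{1i})p_i\le\mathrm{FP}^\circ+\frac{4s}{\tau^2\Delta_0^2}\le \mathrm{FP}^\circ+C\delta s.$$

The variances of $D(d^\circ)$ and $\hat V(d^\circ)$ are at most $CB_\tau^2s\le\delta^3s^2$. By Chebyshev's inequality, with probability at least $1-2\delta$,

$$D(d^\circ)\ge\mathrm{TP}^\circ+\mathrm{FP}^\circ-\delta s,\qquad\hat V(d^\circ)\le\mathrm{FP}^\circ+C\delta s .$$

On this event, feasibility of $\chi$ gives

$$(\alpha+\sqrt\delta)D(d^\circ)-\hat V(d^\circ)\ge\sqrt\delta\,\mathrm{TP}^*-C\delta s .$$

If $\mathrm{TP}^*<C\sqrt\delta s$ there is nothing to prove. Otherwise $d^\circ$ qualifies in procedure 1. If event (A.8) also holds, the selected rule $\hat d$ makes

$$D(\hat d)-V(\hat d)\ge D(\hat d)-\hat V(\hat d)\ge D(d^\circ)-\hat V(d^\circ)\ge\mathrm{TP}^*-C\delta s$$

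true discoveries. These are reported with probability at least $1-C\sqrt\delta$. Hence $\mathrm{ETP}\ge\mathrm{TP}^*-C\sqrt\delta s$. Taking the supremum over $\chi$ completes the proof. ∎

### A.5. Proof of theorem 3

*Step 1: a random choice of $G$.* By continuity we can choose $a_1\in(0,\sqrt r)$ and $w\in(0,a_1/2]$, with $w^2<\beta$, such that, for $a_0=a_1-w$,

$$g:=\kappa+a_1^2+2a_0w-(1-\beta)>0 .$$

Put $b^2=a_1^2-a_0^2$. Choose $\epsilon>0$ with $a_1^2+\epsilon<r$ and $\epsilon<g/4$. Then choose $c>0$ smaller than each of

$$g/20,\qquad a_0w,\qquad\beta-w^2,\qquad(\sqrt{b^2+\epsilon}-b)^2 .$$

Set

$$N_1=\lceil m^{a_1^2-w^2-2c}\rceil,\qquad N_2=\lceil m^{b^2}\rceil,\qquad m_0=m^{1-\beta+w^2+c}=o(m).$$

Divide the auxiliary co-ordinates into three blocks of size $K_0=\lfloor K/3\rfloor$. Any remaining co-ordinates have mean zero. For $j\le N_1$ and $k\le N_2$ draw independent *codewords*

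$$u_j\sim N\Big(0,\frac{2a_1^2L}{K_0}I\Big),\qquad\xi_k\sim N\Big(0,\frac{2b^2L}{K_0}I\Big),\qquad\zeta_{jk}\sim N(0,\sigma^2I),\qquad\sigma^2=\frac{2\epsilon L}{K_0}.$$

Write $\tilde u_j=(a_0/a_1)u_j$. Given the codewords, $G$ assigns each feature independent uniform indices $(J,k)$ and one of three types.

- With probability $s/m$ it is a *signal*, with $\Delta=\Delta_0$, $\mu=L$ and $\nu=(u_J,0,0)$.
- With probability $m_0/m$ it is an *active null*, with $\Delta=0$, $\mu=L$ and $\nu=(\tilde u_J,\xi_k,\zeta_{Jk})$.
- Otherwise it is *inactive*, and all its means are zero.

Denote the three observed blocks by $z_1,z_2,z_3$. Unless stated otherwise, probabilities include the randomness of the codewords.

Call an event negligible if its probability is smaller than every power of $1/m$. Since $K_0/L\to\infty$, outside a negligible event all the codewords have squared norms within a factor $1+o(1)$ of their means. In that case $G\in\mathcal G(s,R)$. Likewise $\|z_1\|^2=\{1+o(1)\}K_0$ outside a negligible event.

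*Step 2: the oracle succeeds.* For a small constant $c'>0$, consider the test that rejects when $T_2>L/2$ and some $j$ satisfies both

$$\langle u_j,z_1\rangle\ge2a_1(a_1-c')L,\qquad\max_k\frac{\langle(\xi_k,\zeta_{jk}),(z_2,z_3)\rangle}{\|(\xi_k,\zeta_{jk})\|}\le(b+c')\sqrt{2L}.$$

A signal passes through $j=J$ with probability tending to 1. For the second condition this follows from the union bound $N_2m^{-(b+c')^2}\to0$. An inactive feature passes with negligible probability.

Consider an active null. Given the codewords, the two conditions for $j=J$ are independent. Using only its own index $k$ in the second, it passes through $j=J$ with probability at most

$$m^{-(w-c')^2-(\sqrt{b^2+\epsilon}-b-c')^2+o(1)}.$$

For $j\ne J$, given $z_1$, the variable $\langle u_j,z_1\rangle$ is centred normal with variance $2a_1^2L\|z_1\|^2/K_0$. The null therefore passes through some $j\ne J$ with probability at most $N_1m^{-(a_1-c')^2+o(1)}$.

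For small $c'$, both bounds are $o(s)$ after multiplication by $m_0$. By Markov's inequality, with probability tending to 1 over the codewords, this test has $\mathrm{TP}=\{1-o(1)\}s$ and $\mathrm{FP}=o(s)$. Hence $\mathrm{ETP}_{\rm OR}=\{1-o(1)\}s$.

*Step 3: active nulls seldom reveal $J$.* For an active null, the conditional probability that $J=j$ given $z_1$ and $(u_l)$ is

$$p_j=\frac{e^{\lambda_j}}{\sum_le^{\lambda_l}},\qquad\lambda_j=\langle\tilde u_j,z_1\rangle-\tfrac12\|\tilde u_j\|^2 .$$

Given $J$ and a typical $z_1$, the variables $\langle\tilde u_l,z_1\rangle$ for $l\ne J$ are independent centred normal with variance $\{2a_0^2+o(1)\}L$. Each exceeds $2a_0^2L$ with probability $m^{-a_0^2+o(1)}$. Now $N_1m^{-a_0^2}\ge m^{2a_0w-2c}$ is a positive power of $m$. By the binomial Chernoff bound, outside a negligible event at least $N_1m^{-a_0^2-o(1)}$ of these variables exceed that level. Each then has $e^{\lambda_l}\ge m^{a_0^2-o(1)}$. Thus $\sum_le^{\lambda_l}\ge N_1m^{-o(1)}$.

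Let $\theta=w/a_0\le1$, so that $p_J\le p_J^\theta$. Given the codewords and $J$, we have $\lambda_J\sim N(\|\tilde u_J\|^2/2,\|\tilde u_J\|^2)$. Therefore

$$E\sum_jp_j^2=Ep_J\le N_1^{-\theta}m^{\theta(1+\theta)a_0^2+o(1)}\le m^{-w^2+2c+o(1)}. \tag{A.9}$$

The last step uses $\theta(1+\theta)a_0^2=wa_1$ and $\theta(a_1^2-w^2)=wa_1+w^2$.

*Step 4: the vectors $\zeta_{jk}$ cannot be learned.* Let $\mathcal R$ consist of $(u_j)$, the types of features $2,\dots,m$, and the triple $(k,z_1,z_3)$ for each active null among them. Given $\mathcal R$, the other observations on these features and the vectors $\xi_k$ are jointly independent of $\zeta=(\zeta_{jk})$.

Let $\bar\gamma$ be the $N(0,(1+\sigma^2)I)$ density. Given $(k,z_1)$ and the codewords, the block $z_3$ of an active null has density $\sum_jp_j\gamma(\cdot-\zeta_{jk})$. The functions $\gamma(\cdot-\zeta_{jk})$ are independent, with mean $\bar\gamma$. A Gaussian integral shows that each has expected $\chi^2$-divergence $(1+\sigma^2)^{K_0}-1\le m^{2\epsilon}$ from $\bar\gamma$. The mixture therefore has expected Kullback–Leibler divergence at most $m^{2\epsilon}\sum_jp_j^2$ from $\bar\gamma$.

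Features are independent given the codewords. By inequality (A.9), the mutual information satisfies

$$I(\zeta;\mathcal R)\le m_0\,m^{2\epsilon}E\sum_jp_j^2\le m^{1-\beta+3c+2\epsilon+o(1)} .$$

The $\zeta_{jk}$ are independent, so $\sum_{j,k}I(\zeta_{jk};\mathcal R)\le I(\zeta;\mathcal R)$.

Let $\gamma_{jk}$ be the conditional density of $\zeta_{jk}+Z$ given $\mathcal R$. After rescaling, (F2) gives $E\,\mathrm{KL}(\gamma_{jk}\|\bar\gamma)\le\sigma^2I(\zeta_{jk};\mathcal R)$. We have $\sigma^2=m^{-\kappa+o(1)}$ and $N_1N_2=m^{a_1^2+2a_0w-2c+o(1)}$. Hence, for large $m$,

$$\frac1{N_1N_2}\sum_{j,k}E\,\mathrm{KL}(\gamma_{jk}\|\bar\gamma)\le m^{-g+5c+2\epsilon+o(1)}\le m^{-g/4}. \tag{A.10}$$

*Step 5: signals have small posterior odds.* Reveal all the observations, $\mathcal R$, the vectors $\xi_k$, the index $J$ of feature 1 and whether that feature is inactive. If it is not inactive, the posterior odds that it is a signal are

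$$O_1=\frac{sN_2}{m_0}\,\frac{\gamma(T_{11}-\Delta_0)}{\gamma(T_{11})}\,\frac{\gamma(z_1-u_J)}{\gamma(z_1-\tilde u_J)}\left\{\sum_k\frac{\gamma(z_2-\xi_k)}{\gamma(z_2)}\,\frac{\gamma_{Jk}(z_3)}{\gamma(z_3)}\right\}^{-1}.$$

Condition on feature 1 being a signal. The ratio involving $T_{11}$ is $m^{o_p(1)}$, and the ratio involving $z_1$ is $m^{w^2+o_p(1)}$.

Retain in the sum only the index $k^*$ that maximizes $\langle\xi_k,z_2\rangle$. Given $z_2$, this is a maximum of $N_2$ independent normal variables, and it equals $\{2b^2+o_p(1)\}L$. Hence $\gamma(z_2-\xi_{k^*})/\gamma(z_2)=m^{b^2+o_p(1)}$, and

$$O_1\le m^{-c+o_p(1)}\,\gamma(z_3)/\gamma_{Jk^*}(z_3).$$

The pair $(J,k^*)$ is uniform and independent of $(\mathcal R,z_3)$, and $z_3\sim\gamma$ is independent of $\mathcal R$. Let $\mathcal B=\{z:\gamma_{Jk^*}(z)<\bar\gamma(z)/2\}$. By inequality (A.10) and Pinsker's inequality, $E\bar\gamma(\mathcal B)\le2m^{-g/8}$. Also, since $\sigma^2\to0$,

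$$\log\frac{\gamma(z_3)}{\bar\gamma(z_3)}=\frac{K_0}2\log(1+\sigma^2)-\frac{\sigma^2\|z_3\|^2}{2(1+\sigma^2)}=o_p(L).$$

It follows that

$$P(z_3\in\mathcal B)\le P\{\gamma(z_3)>m^{g/16}\bar\gamma(z_3)\}+m^{g/16}E\bar\gamma(\mathcal B)\to0 .$$

Thus $\gamma(z_3)/\gamma_{Jk^*}(z_3)\le m^{o_p(1)}$, and

$$P(O_1>m^{-c/2}\mid\Delta_1\ne0)\to0. \tag{A.11}$$

By symmetry the same holds for every feature $i$, with the corresponding information revealed.

*Step 6: the bound on power.* Let $D$ be the number of rejections made by the procedure, and fix $M>2$. Let $E_i$ be the event that $H_{i,0}$ is rejected and $D\le Ms$. This event depends only on the observations and on independent randomization. By the definition of posterior odds,

$$P(\Delta_i\ne0,E_i)\le P(\Delta_i\ne0,\ O_i>m^{-c/2})+m^{-c/2}P(\Delta_i=0,E_i).$$

Sum over $i$ and use result (A.11). The expected number of true discoveries made on $\{D\le Ms\}$ is at most $o(s)+m^{-c/2}Ms=o(s)$.

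The number $N_+$ of signals is binomial with mean $s$. On $\{D>Ms,\ N_+\le2s\}$ the false discovery proportion is at least $1-2/M$. Averaged over the codewords, the FDR is at most $\alpha+o(1)$. Hence

$$P(D>Ms)\le\frac\alpha{1-2/M}+o(1).$$

The expected number of true discoveries made on $\{D>Ms\}$ is at most $sP(D>Ms)+E|N_+-s|$, and the last term is $o(s)$.

Letting $M\to\infty$ shows that the average of ETP over the codewords is at most $\{\alpha+o(1)\}s$. By steps 1 and 2, the codewords for which $G\in\mathcal G(s,R)$ and $\mathrm{ETP}_{\rm OR}=\{1-o(1)\}s$ have probability tending to 1. At least one such choice has $\mathrm{ETP}\le\{\alpha+o(1)\}s$. ∎
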